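\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbf E}
\def\Pr{\mathbf P}
\def\RR{\mathbb R}
\def\A{\mathcal A}
\def\B{\mathcal B}
\def\X{\mathcal X}
\def\Y{\mathcal Y}
\def\HH{\mathcal H}
\def\F{\mathcal F}
\def\cE{\mathcal E}
\def\cR{\mathcal R}
\def\cD{\mathcal D}
\def\cS{\mathcal S}
\def\bx{\mathbf x}
\def\bs{\mathbf s}
\def\bt{\mathbf t}
\def\one{\mathbf 1}
\def\tr{\operatorname{Tr}}
\allowdisplaybreaks

\begin{document}

\title{Distributed Regression with Arbitrary Base Algorithms:\\ Averaging Is No Better than Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divide and conquer regression runs a base algorithm on $m$ disjoint subsets of size $n$ and averages the local models. For base algorithms that are linear in the responses, Sun and Wu bounded the resulting error by the noise free error of one machine plus $1/m$ times its noisy error. Such a bound gives no credit for the fact that different machines see different inputs. We prove that almost no credit is due, whatever the base algorithm. Every base algorithm has a bagged version that uses only $O(n\log m)$ inputs, observes the response repeatedly at each of them, and has at most a constant times the mean squared error of the distributed algorithm. The comparison holds for each distribution separately. It assumes nothing about the regression function or the noise, and asks only that the distributed error be evaluated under small perturbations of the unknown marginal distribution. The factor $\log m$ is optimal. Consequently, over any function class, averaging cannot beat noise free learning from $O(n\log m)$ observations. For every kernel, perfect or imperfect, the minimax error of averaging is that of one machine whose noise variance is divided by $m$, up to logarithmic factors in the sample size and the noise level. In the positive direction, a leave one out construction turns any linear smoother into a distributed algorithm with the same error bound, up to a factor $4$, on an explicit number of machines.
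\end{abstract}

\section{Introduction}

When $N$ observations are too many for one computer, or are stored in different places, the simplest remedy is to divide and conquer. Each of $m$ machines applies a base algorithm to its own $n=N/m$ observations, and the local models are averaged. The basic theoretical question is what this average can achieve, and in particular how small $n$ may be before accuracy is lost.

The question has mostly been studied one algorithm at a time. Sufficient conditions on $m$ are known for kernel ridge regression (KRR) \cite{ZDW,LGZ}, its bias corrected version \cite{GSW}, spectral and stochastic gradient methods \cite{LC}, and local averages \cite{CLW}. Necessary conditions are known for KRR with particular kernels \cite{SC,LSC}. Averaging reduces variance and leaves bias unchanged, so a limit proved for one algorithm may be overcome by another with smaller bias. A base algorithm can afford a variance $m$ times larger than the final error, which leaves much room for bias correction.

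Sun and Wu \cite{SW} proposed an analysis that is not tied to one algorithm. They call an algorithm \emph{response weighted} if its output is linear in the responses, and they bound the bias of such an algorithm by its error on $n$ noise free observations. With a leave one out analysis this gave capacity independent optimal rates for imperfect kernels, whose Hilbert spaces do not contain the regression function. Their reduction looks wasteful, since it would remain valid if all machines had the same $n$ inputs. Our goal is to prove its converse, for all base algorithms and all function classes. The contributions are as follows.

\begin{itemize}
\item First, we show that averaging is no better than replication. Whatever accuracy a distributed algorithm reaches from $N$ inputs, a bagged version of its base algorithm reaches, up to a constant, from $O(n\log m)$ inputs with repeated responses. The bagging weights depend on neither the algorithm nor the distribution. The factor $\log m$ cannot be improved.

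\item Second, we characterize the minimax error of averaging over an arbitrary function class. Up to logarithmic factors in the sample size and the noise level, it is the same as if all machines shared their inputs. Every lower bound for noise free learning thereby becomes a lower bound for distributed learning with arbitrary base algorithms.

\item Third, for every kernel and every source condition, we identify this minimax error, in the same sense, with that of one machine whose noise variance is divided by $m$. No capacity, embedding or boundedness condition is needed.

\item Last, we show that the range of $m$ obtained in \cite{SW} for imperfect kernels is an instance of a general principle. If the error bound of a response weighted algorithm has noise term $v\sigma^2$, then $1/(4v)$ machines can be used at the cost of a factor $4$.
\end{itemize}

Section \ref{sec:results} states the results and compares them with earlier work. Section \ref{sec:framework} develops a framework for comparing sampling schemes, and Section \ref{sec:pre} proves an extrapolation inequality. These are combined in Section \ref{sec:main} to prove the main theorem. Section \ref{sec:minimax} contains the minimax bounds and the leave one out analysis. Section \ref{sec:conclusion} discusses what remains open.

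\section{Problem setting and main results}
\label{sec:results}

Let $\X$ and $\Y$ be standard Borel spaces, $\mu$ a probability measure on $\X$, and $P(\cdot|x)$ the conditional law of the response. A \emph{base algorithm} is a measurable map $\A:(\X\times\Y)^n\to\HH$, where $\HH$ is a separable Hilbert space containing a target $f^*$. In regression $\Y=\RR$, $\HH=L^2_\mu$ and $f^*(x)=\E[y|x]$, but Theorem \ref{thm:main} holds for any $\Y$, $\HH$ and $f^*$. Internal randomization can be averaged out without increasing any error considered below. Given subsets $D_1,\dots,D_m$ of size $n$, the distributed algorithm outputs
\[
\overline\A=\frac1m\sum_{\ell=1}^m\A(D_\ell).
\]
We write $\bx$ for the inputs of a data set. As in \cite{SW}, $\A$ is response weighted if $\A(D)=\sum_i y_i\,g_i(\bx)$.

No converse is possible if the marginal distribution is known exactly. Indeed, if $\phi_1,\dots,\phi_d$ are orthonormal in $L^2_\mu$, then averaging $y\sum_j\phi_j(x)\phi_j$ reproduces the pooled projection estimator with $n=1$. We therefore let the marginal vary slightly. Fix $0<\eta<1$. For a finite sequence $w$ of nonnegative numbers with sum $|w|\le\eta$, draw $\xi_1,\xi_2,\dots$ independently from $\mu$ and put
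\[
\mu_w=(1-|w|)\mu+\sum_jw_j\delta_{\xi_j}.
\]
Given $\mu_w$, the $N$ observations are i.i.d.\ with marginal $\mu_w$ and the unchanged conditional law $P$. Let $\E_w$ denote expectation over both the $\xi_j$ and the data, and define
\[
\cE=\sup_w\E_w\|\overline\A-f^*\|^2,\qquad
b=\sup_w\E_w\big\|\E_w[\A|\mu_w]-f^*\big\|^2,\qquad
V=\sup_w\E_w\|\A-f^*\|^2 .
\]
The bias-variance decomposition given $\mu_w$ shows that
\begin{equation}\label{eq:bV}
b\le\cE,\qquad V\le m\cE .
\end{equation}

A bound on $\cE$ is a weak requirement. It follows from any error bound that is uniform over the marginals $\rho_\X\ge(1-\eta)\mu$. It also follows from any bound of the form
\begin{equation}\label{eq:oracle}
\E\|\hat f-f^*\|^2_{L^2_{\rho_\X}}\le\int e\,d\rho_\X+v\sigma^2,\qquad \sigma^2=\E[{\rm var}(y|x)],
\end{equation}
that $\hat f=\overline\A$ satisfies for all marginals, where $e\ge0$ is a fixed function and $v\ge0$ is a constant. Since $\mu_w\ge(1-\eta)\mu$ and $\E\mu_w=\mu$, the quantity $(1-\eta)\cE$ is then at most the right side of \eqref{eq:oracle} at $\rho_\X=\mu$. The bounds of \cite{SW} for imperfect kernels have this form, with $e$ a multiple of $(g-f^*)^2+\lambda\|g\|_K^2$ for any $g$ in the kernel space.

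Throughout, $T=\lceil\log m\rceil$ and $p_0=\lceil3\log N\rceil$.

\medskip
\noindent{\bf Assumption 1.} $m\ge2$ and $n\ge16T^2/\eta$.
\medskip

This is harmless in lower bounds, because a base algorithm may ignore part of its data.

\subsection{Averaging versus replication}

A \emph{replicated sample} of size $(k,p)$ consists of inputs $x_1,\dots,x_k$ drawn independently from $\mu$ and, for each $i$, responses $y_{i1},\dots,y_{ip}$ drawn independently from $P(\cdot|x_i)$. For an $n$-tuple $I$ of distinct index pairs $(i,j)$, let $D_I$ consist of the corresponding observations $(x_i,y_{ij})$. A probability distribution $Q$ on such tuples defines the bagged algorithm
\[
\A^Q=\sum_IQ(I)\,\A(D_I).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds, and let $q\ge C_0T/\eta$ and $p\ge p_0$ be integers. There is a distribution $Q$, depending only on $n,m,\eta,q,p$, such that for all $\A$, $\mu$, $P$ and $f^*$, on a replicated sample of size $(qn,p)$,
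\begin{enumerate}
\item[{\rm(i)}] $\displaystyle \E\big\|\E[\A^Q|\bx]-f^*\big\|^2\le8b+\frac{20V}m\le28\,\cE$;
\item[{\rm(ii)}] $\displaystyle \E\|\A^Q-f^*\|^2\le8b+\frac{20V}m+\frac{96V}{qp}$.
\end{enumerate}
Consequently, if $qp\ge m$, then $\E\|\A^Q-f^*\|^2\le124\,\cE$.
\end{theorem}

If $m\ge qp_0$ we may take $p=\lceil m/q\rceil$. Then $\A^Q$ uses at most $2N$ responses, but only $qn$ inputs in place of $mn$. For a response weighted algorithm, $\E[\A^Q|\bx]$ is the output of $\A^Q$ on noise free data. Part (i) thus reverses the step of \cite{SW} that bounds the bias by the noise free error.

The bounds in terms of $b$ and $V$ involve only the base algorithm, with $m$ as a free parameter. They therefore apply also to ensembles over overlapping subsets of size $n$, whose bias is that of the base algorithm. If such an ensemble has error at most $\varepsilon$ under all the perturbations $\mu_w$, one chooses $m$ of order $V/\varepsilon$.

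\subsection{The minimax error of averaging}

\noindent{\bf Assumption 2.} The measure $\mu$ has no atoms, $\eta=1/4$, and $P(\cdot|x)=N(f^*(x),\sigma^2)$ with $\sigma\ge0$. The target lies in a class $\F$ with $\Delta=\sup_{f\in\F}\|f\|_{L^2_\mu}<\infty$.
\medskip

Set $q=\lceil4C_0T\rceil$ and $p=\max(\lceil m/q\rceil,p_0)$. We compare three minimax mean squared errors over $\F$:
\begin{itemize}
\item $\cD(n,m,\sigma^2)=\inf_\A\sup_{f^*\in\F}\cE$, for distributed algorithms;
\item $\cS(n,m,\sigma^2)$, for averaging over $m$ machines that share the same $n$ inputs from $\mu$ and have independent noise;
\item $\cR(n,\sigma^2)$, for arbitrary algorithms on a single sample of size $n$ with marginal $\mu$.
\end{itemize}
The superscript ${\rm rw}$ restricts the infimum to response weighted algorithms. Let $n'=\lceil n/2\rceil$.

\begin{theorem}\label{thm:class}
Under Assumptions 1 and 2, for every class $\F$,
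\begin{enumerate}
\item[{\rm(i)}] $\frac1{124}\,\cS(qn,m,\sigma^2/p_0)\le\cD(n,m,\sigma^2)\le\cS(n',m,\sigma^2)+\Delta^2e^{-n/8}$;
\item[{\rm(ii)}] $\cD(n,m,\sigma^2)\ge\frac1{124}\,\cR(qn,\sigma^2/p)\ge\frac1{124}\,\cR(qn,0)$;
\item[{\rm(iii)}] $\frac1{124}\,\cR^{\rm rw}(qn,\sigma^2/p)\le\cD^{\rm rw}(n,m,\sigma^2)\le\cR^{\rm rw}(n',\sigma^2/m)+\Delta^2e^{-n/8}$.
\end{enumerate}
The same holds for the distribution free minimax errors, which take a supremum over all marginals $\rho_\X$, use the norm of $L^2_{\rho_\X}$, and involve no perturbation. There $\frac1{124}$ becomes $\frac1{166}$, $n'$ becomes $n$, and the exponential terms disappear.
\end{theorem}

Now let $K$ be a Mercer kernel. Let $L_K$ be its integral operator on $L^2_\mu$, with eigenvalues $\tau_1\ge\tau_2\ge\cdots\to0$ and orthonormal eigenfunctions $\phi_j$. The source condition of order $r>0$ defines the class
\[
\F_r=\{L_K^ru:\|u\|_{L^2_\mu}\le1\}.
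\]
Imperfect kernels correspond to $r<1/2$, in which case $\F_r$ may contain unbounded functions.

\begin{theorem}\label{thm:kernel}
Under Assumptions 1 and 2 with $\F=\F_r$ and $\sigma>0$,
\[
\frac1{124}\,\cR(qn,\sigma^2/p)\le\cD(n,m,\sigma^2)\le\pi^2\,\cR(n',\sigma^2/m)+\tau_1^{2r}e^{-n/8}.
\]
\end{theorem}

The atoms in $\mu_w$ are a convenience. The lower bound persists when the marginal has a density, so that no input is ever repeated.

\begin{corollary}\label{cor:density}
Under Assumptions 1 and 2, let $\sigma>0$ and let $\F$ be totally bounded in $L^2_\mu$. Suppose $\E\|\overline\A-f^*\|^2_{L^2_\mu}\le\varepsilon$ for every $f^*\in\F$ and every marginal whose density with respect to $\mu$ is a bounded function with values in $[3/4,\infty)$. Then $\varepsilon\ge\cR(qn,\sigma^2/p)/124$. In particular, for $\F=\F_r$,
\[
\varepsilon\ge\tau_{2qn}^{2r}/248 .
\]
\end{corollary}

For example, let $\tau_j\ge cj^{-1/\beta}$ with $0<\beta<1$. Then no base algorithm attains the rate $N^{-2r/(2r+\beta)}$ over these marginals unless
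\begin{equation}\label{eq:limit}
m=O\big(N^{2r/(2r+\beta)}\log N\big).
\end{equation}
Likewise, the capacity independent rate $N^{-2r/(2r+1)}$ forces $m=O(N^{1-\beta/(2r+1)}\log N)$. Since $\beta$ may be arbitrarily close to $1$, the exponent in the condition $m\le N^{2r/(2r+1)}$ of \cite{SW} cannot be improved by any form of bias correction.

\subsection{How many machines are always allowed}

The next result needs neither assumption. As in \cite{SW}, the noise enters only through the unexplained variance $\sigma^2=\E[{\rm var}(y|x)]$.

\begin{theorem}\label{thm:positive}
For every response weighted algorithm $\B$ on $N=mn$ observations there is a response weighted base algorithm $\A$ on $n$ observations with the following property. Suppose $\hat f=\B(D)$ satisfies \eqref{eq:oracle} for all distributions with regression function $f^*$, and $4vm\le1$. Then, for all these distributions,
\[
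\E\|\overline\A-f^*\|^2_{L^2_{\rho_\X}}\le4\int e\,d\rho_\X+4v\sigma^2 .
\]
\end{theorem}

For KRR with $K(x,x)\le\kappa^2\le N\lambda$, the single machine bound of \cite{SW} gives $v=3\kappa^2/(N\lambda)$. Theorem \ref{thm:positive} then allows $m$ of order $N\lambda$, which is their range for imperfect kernels. In general, when the two terms of \eqref{eq:oracle} are balanced, the number of machines allowed is of the order of $\sigma^2$ divided by the error bound. The necessary condition \eqref{eq:limit} has the same form, up to the logarithm.

\subsection{Comparison with literature}

The results of \cite{ZDW,LGZ,GSW,LC,SW} are upper bounds for specified kernel methods. For instance, Lin and Cevher \cite{LC} allow $m\le N^\theta$ with $\theta<(2r+\beta-1)/(2r+\beta)$ when $r\le1$. Shang and Cheng \cite{SC} found the critical number of machines for smoothing splines, and Liu, Shang and Cheng \cite{LSC} treated KRR under random design. Precise analyses of averaging in parametric models appear in \cite{RN,DS}. The negative results in these papers concern fixed families of estimators, and do not exclude a better base algorithm. Theorem \ref{thm:main} restricts neither the algorithm nor the statistical model.

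Lower bounds for general protocols are known under communication constraints \cite{ZL,SvZ}. They describe a different obstacle, since our machines may send arbitrary functions and are limited only by the averaging step. Further rounds of communication \cite{LWZ} and data dependent weights \cite{DM} lie outside our setting. Theorem \ref{thm:main} shows that some such device is needed to use more than $O(n\log m)$ of the inputs.

Several tools come from elsewhere. Polynomial extrapolation of Poisson means, and the logarithm it gains, are familiar from the unseen species problem \cite{GT,OSW,WY}. Section \ref{sec:framework} rests on the Fock space representation of Poisson functionals \cite{LP}. It is close in spirit to the tensorization of the less noisy order for channels; see \cite{MP}. The near optimality of linear estimators on ellipsoids goes back to \cite{DLM}, and for random designs in finite dimension it is due to Pathak, Wainwright and Xiao \cite{PWX}. Theorem \ref{thm:positive} uses the classical leave one out formula \cite{CW} and the exchangeability argument of \cite{Zhang,SW}.

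\subsection{The logarithm is necessary}

The following example uses an estimator of Good--Toulmin type \cite{GT,OSW}.

\begin{proposition}\label{prop:log}
Let $\mu$ be uniform on $[0,1]$ and $\sigma=0$. Let $\F$ consist of the functions equal to $+1$ or $-1$ on each of $k$ equal intervals. If $m\ge2$ and $n\ge6\log m$, some response weighted base algorithm satisfies
\[
\E\|\overline\A-f^*\|^2_{L^2_\mu}\le3\sqrt{\frac k{n\log m}}+\frac8{\sqrt m}
\]
for all $f^*\in\F$ and all marginals $\rho_\X\ge\frac34\mu$. On the other hand, $\cR(j,0)\ge1-j/k$ for all $j$.
\end{proposition}

Taking $k=2qn$ shows that Theorem \ref{thm:main} fails, with any constants, if $q=o(\log m)$.

\begin{proof}
For $u,t,z>0$, the Laguerre polynomials $L_i$ and the Bessel function $J_0$ satisfy \cite{Sz}
\[
L_0=1,\qquad|L_i(u)|\le e^{u/2},\qquad\sum_{i\ge0}e^{-t}\frac{t^i}{i!}L_i(u)=J_0(2\sqrt{ut}),\qquad J_0(z)^2\le\frac1z .
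\]
Let $u=\frac12\log m$ and draw a Poisson variable $M$ of mean $n/2$. Output $0$ if $M>n$. Otherwise, on an interval containing $i$ of the first $M$ inputs, output $(1-L_i(u))f^*$. This is computable from the data because it vanishes for $i=0$.

The output is bounded by $2m^{1/4}$, so the variance of the average is at most $4/\sqrt m$. Without the truncation of $M$, the squared bias on an interval would be $J_0(2\sqrt{ut})^2$ with $t\ge3n/(8k)$, hence at most $1.2\sqrt{k/(n\log m)}$. Truncation changes the mean by at most $2m^{1/4}e^{-n/6}\le2m^{-3/4}$. This proves the first claim. For the second, choose the signs independently at random and note that $j$ inputs miss at least $k-j$ intervals.
\end{proof}

\section{A framework for comparing sampling schemes}
\label{sec:framework}

We will generate the data of one machine in two ways: by sampling from a perturbed marginal, and by resampling from a replicated sample. The conditional mean of the base algorithm gives its bias in the first scheme and the bagged algorithm in the second. This section reduces the comparison of these nonlinear quantities to a comparison for linear statistics.

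Let $\Pi$ be a Poisson process with finite intensity measure $\Lambda$.

\begin{definition}
A Poisson process $\Xi$ with finite intensity $\zeta$ is a \emph{parent} of $\Pi$ if $\Pi$ is generated as follows. Each point $z$ of $\Xi$ independently produces at most one point, according to a subprobability kernel $k(z,\cdot)$. An independent Poisson process of intensity $\Lambda-\zeta k\ge0$ is then added. The \emph{operator} $S$ of the parent is defined on $L^2(\Lambda)$ by
\[
\langle h,Sh'\rangle=\int(kh)(kh')\,d\zeta,\qquad kh(z)=\int h(c)\,k(z,dc).
\]
\end{definition}

Since $(kh)^2\le k(h^2)$ and $\zeta k\le\Lambda$, we have $0\le S\le I$.

\begin{theorem}\label{thm:compare}
Let $\Xi_0$ and $\Xi_1$ be parents of $\Pi$, possibly on different probability spaces, whose operators satisfy $S_1\le\frac12(S_0+\delta I)$ for some $\delta\ge0$. Then every square integrable $\HH$-valued function $B$ of $\Pi$ satisfies
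\[
\E\big\|\E[B|\Xi_1]\big\|^2\le\E\big\|\E[B|\Xi_0]\big\|^2+\delta\,\E\|B\|^2 .
\]
\end{theorem}

\begin{proof}
By Jensen's inequality we may assume $\delta\le1$. By summing over coordinates we may assume $\HH=\RR$. For bounded $h$ let
\[
e_h=\exp\Big(-\int h\,d\Lambda\Big)\prod_{c\in\Pi}(1+h(c)).
\]
Then $\E[e_he_{h'}]=\exp\langle h,h'\rangle$, and the $e_h$ span a dense subspace of the square integrable functions of $\Pi$ \cite[Chapter 18]{LP}. Hence $e_h\mapsto(h^{\otimes j}/\sqrt{j!})_{j\ge0}$ extends to a linear isometry $B\mapsto(B_j)_{j\ge0}$ into $\bigoplus_jL^2(\Lambda)^{\otimes j}$.

For any parent,
\[
\E[e_h|\Xi]=\exp\Big(-\int kh\,d\zeta\Big)\prod_{z\in\Xi}(1+kh(z)),
\]
so that $\E\big[\E[e_h|\Xi]\,\E[e_{h'}|\Xi]\big]=\exp\langle h,Sh'\rangle$. By bilinearity and continuity,
\begin{equation}\label{eq:fock}
\E\big(\E[B|\Xi]\big)^2=\sum_{j\ge0}\langle B_j,S^{\otimes j}B_j\rangle .
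\end{equation}
Tensor powers preserve the order of positive operators, so $S_1^{\otimes j}\le2^{-j}(S_0+\delta I)^{\otimes j}$. Expand the last product into $2^j$ terms. One term is $S_0^{\otimes j}$. Each of the others is at most $\delta I$, because $0\le S_0\le I$ and $\delta\le1$. Thus $S_1^{\otimes j}\le S_0^{\otimes j}+\delta I$ for every $j$, and \eqref{eq:fock} gives the conclusion.
\end{proof}

\section{Preliminaries}
\label{sec:pre}

Write $P_t(i)=e^{-t}t^i/i!$. Let $d=5T$ and define
\[
t_j=T\sin^2\frac{\pi j}{4d}\quad(1\le j\le2d),\qquad
\omega_j=\frac1{4j^2}\quad(j<2d),\qquad\omega_{2d}=1-\sum_{j<2d}\omega_j .
\]
Then $t_{2d}=T$ and $\omega_{2d}\ge1/2$. From $\sin(\pi j/(4d))\ge j/(2d)$ we get $t_j\ge1/(100T)$. The numbers $\pi_j=\omega_j/t_j$ therefore satisfy
\begin{equation}\label{eq:pi}
\sum_j\pi_jt_j=1,\qquad\sum_j\pi_j\le100T .
\end{equation}

\begin{lemma}\label{lem:quad}
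Every polynomial $R$ of degree at most $d$ satisfies $|R(0)|\le8\sum_{j=1}^{2d}j^{-2}|R(t_j)|$.
\end{lemma}

\begin{proof}
The function
\[
g(\theta)=R\big(T\sin^2(\theta/2)\big)\left(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\right)^2
\]
is an even trigonometric polynomial of degree less than $2d$. Therefore $\sum_{j=-2d+1}^{2d}(-1)^jg(\pi j/(2d))=0$. It remains to note that $g(0)=R(0)$ and $|g(\pi j/(2d))|\le4j^{-2}|R(t_j)|$ for $1\le j\le2d$.
\end{proof}

For a bounded real sequence $a=(a_i)_{i\ge1}$ put
\[
\varphi_a(t)=\sum_{i\ge1}P_t(i)a_i,\qquad
\mathsf B(a)=\sum_j\pi_j\varphi_a(t_j)^2,\qquad
\mathsf W(a)=\sum_j\pi_j\sum_{i\ge1}P_{t_j}(i)a_i^2 .
\]
One should think of $a_i$ as the effect on a statistic of seeing an input $i$ times. The next lemma says that a statistic sensitive to one occurrence is either sensitive to the mass of that input or has a very large variance.

\begin{lemma}\label{lem:extra}
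There is an absolute constant $c_1$ such that $a_1^2\le c_1T\big(\mathsf B(a)+\mathsf W(a)/m\big)$.
\end{lemma}

\begin{proof}
The function $\chi(z)=\varphi_a(z)/z=\sum_{i\ge0}P_z(i)\,a_{i+1}/(i+1)$ is entire, and $\chi(0)=a_1$. We have
\[
\sum_{i\ge0}P_T(i)\frac{a_{i+1}^2}{(i+1)^2}\le\frac1T\sum_{i\ge1}P_T(i)a_i^2\le2\mathsf W(a),
\qquad
\sum_{i\ge0}\frac{|P_z(i)|^2}{P_T(i)}=e^{|z-T|^2/T}.
\]
By the Cauchy--Schwarz inequality, $|\chi|\le e^{2T}\sqrt{2\mathsf W(a)}$ on the circle $|z-T|=2T$. Let $R$ be the Taylor polynomial of $\chi$ at $T$ of degree $d$. Cauchy's estimates give, on $[0,T]$,
\[
|\chi-R|\le2^{-d}e^{2T}\sqrt{2\mathsf W(a)}\le e^{-T}\sqrt{2\mathsf W(a)} .
\]
Lemma \ref{lem:quad} and $j^{-2}\le4\omega_j$ now yield
\[
|a_1|\le32\sum_j\omega_j|\chi(t_j)|+15e^{-T}\sqrt{2\mathsf W(a)} .
\]
Finally, $e^{-2T}\le1/m$ and
\[
\Big(\sum_j\omega_j|\chi(t_j)|\Big)^2\le\sum_j\omega_j\chi(t_j)^2=\sum_j\frac{\pi_j\varphi_a(t_j)^2}{t_j}\le100T\,\mathsf B(a).\qedhere
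\]
\end{proof}

We also use the variance bound of Hoeffding \cite{Ho}.

\begin{lemma}\label{lem:U}
Let $y_1,\dots,y_p$ be i.i.d., and let $U$ be the average of a square integrable function $h$ over all $i$-tuples of these variables with distinct indices. Then ${\rm var}(U)\le\frac ip\,{\rm var}(h(y_1,\dots,y_i))$.
\end{lemma}

\section{Error bound for the bagged algorithm}
\label{sec:main}

In this section we prove Theorem \ref{thm:main}. We may assume $V<\infty$. Put $\gamma=\eta n/2$, $\nu=qn/2$ and
\[
\alpha_i=2n\one_{\{i=1\}}+\gamma\sum_j\pi_jP_{t_j}(i),\qquad i\ge1 .
\]
By \eqref{eq:pi}, and since we will have $C_0\ge6$,
\begin{equation}\label{eq:alpha}
\sum_i\alpha_i\le\sum_ii\alpha_i=2n+\gamma\le3n\le\nu .
\end{equation}
A random \emph{cluster} of size $i$ consists of an input $x\sim\mu$ and $i$ independent responses from $P(\cdot|x)$. It counts as $i$ observations. Consider the Poisson process of clusters in which size $i$ has total intensity $\alpha_i$. Let $\Pi$ be this process with the responses erased from all clusters of size greater than $p_0$, and let $\Lambda$ be its intensity. Write $\bs$ for the multiset of cluster sizes and $|\bs|$ for their sum. We describe three parents of $\Pi$.

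\medskip
\noindent\emph{Sampling from a perturbed marginal.} The process $\Xi_0$ has a Poisson number of points $(\xi,t_j)$, of mean $\gamma\pi_j$, independently for each $j$. The locations $\xi$ are drawn independently from $\mu$. A point $(\xi,t)$ produces a cluster at $\xi$ whose size is Poisson of mean $t$, and nothing if that size is zero. An independent Poisson number of clusters of size one, of mean $2n$, is added.

\medskip
\noindent\emph{Resampling from a replicated sample.} Extend the replicated sample to an infinite i.i.d.\ sequence of rows $(x_k,y_{k1},\dots,y_{kp})$. Let $M$ be an independent Poisson variable of mean $\nu$. Each of the first $M$ rows independently produces a cluster of size $i$ with probability $\alpha_i/\nu$, and nothing with the remaining probability. If $i\le p_0$, the responses of this cluster are $i$ of the $p$ responses in the row, drawn at random without replacement. Let $\Xi_1$ consist of the inputs of the first $M$ rows, and $\Xi_2$ of these rows in full.

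\medskip
The following two propositions are proved in Section \ref{subsec:props}.

\begin{proposition}\label{prop:op}
For a suitable absolute constant $C_0$, the operators of these parents satisfy
\[
S_1\le\frac12\Big(S_0+\frac1mI\Big),\qquad S_2\le\frac12\Big(S_0+\Big(\frac1m+\frac{12}{qp}\Big)I\Big).
\]
\end{proposition}

Let $Z$ be the average of $\A-f^*$ over all $n$-tuples of distinct observations in the clusters, before any erasure. Set $Z=0$ if $|\bs|<n$.

\begin{proposition}\label{prop:B}
There is a set $G$ of multisets of sizes at most $p_0$, depending only on $n,m,\eta$, such that $\Pr(\bs\notin G)\le1/(2m)$ and $B=Z\one_{\{\bs\in G\}}$ satisfies
\[
\E\|B\|^2\le2V,\qquad\E\big\|\E[B|\Xi_0]\big\|^2\le2b+\frac{3V}m .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
No response is erased when $\bs\in G$, so $B$ is a function of $\Pi$. Theorem \ref{thm:compare} and the two propositions give
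\begin{equation}\label{eq:two}
\E\big\|\E[B|\Xi_1]\big\|^2\le2b+\frac{5V}m,\qquad
\E\big\|\E[B|\Xi_2]\big\|^2\le2b+\frac{5V}m+\frac{24V}{qp}.
\end{equation}
In the resampling scheme consider the event
\[
F=\{\bs\in G,\ |\bs|\ge n,\ M\le qn\}.
\]
It depends only on $M$ and the chosen sizes, and is independent of the rows. The variable $|\bs|$ dominates a Poisson variable of mean $2n$, and $n\ge16$. Chebyshev's inequality therefore gives
\[
\Pr(F)\ge1-\frac1{2m}-\frac2n-\frac2{qn}\ge\frac12 .
\]
On $F$, choose uniformly an $n$-tuple $I$ of distinct index pairs among those selected into clusters. Let $Q$ be the law of $I$ given $F$. It involves only the first $qn$ rows, and depends only on $n,m,\eta,q,p$. By construction,
\[
\Pr(F)\,(\A^Q-f^*)=\E\big[B\one_{\{M\le qn\}}\,\big|\,\text{rows}\big]
=\E\big[\one_{\{M\le qn\}}\E[B|\Xi_2]\,\big|\,\text{rows}\big].
\]
In the second equality we first conditioned on $M$ and the rows. In the same way,
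\[
\Pr(F)\,\big(\E[\A^Q|\bx]-f^*\big)=\E\big[\one_{\{M\le qn\}}\E[B|\Xi_1]\,\big|\,\bx\big].
\]
Jensen's inequality and \eqref{eq:two} prove the bounds in terms of $b$ and $V$. The bounds in terms of $\cE$ follow from \eqref{eq:bV}.
\end{proof}

\subsection{Analysis of the two sampling schemes}
\label{subsec:props}

\begin{proof}[Proof of Proposition \ref{prop:op}]
It suffices to test the inequalities on a bounded function $h$ of a cluster. Let $a_i(x)$ and $v_i(x)$ be the mean and variance of $h$ on a cluster of size $i$ with input $x$. Then
\begin{align*}
\langle h,S_0h\rangle&=\gamma\int\mathsf B(a(x))\,d\mu,\\
\langle h,S_1h\rangle&=\frac1\nu\int\Big(\sum_i\alpha_ia_i(x)\Big)^2d\mu,\\
\|h\|^2&=\int\sum_i\alpha_i\big(a_i(x)^2+v_i(x)\big)\,d\mu\ge\gamma\int\mathsf W(a(x))\,d\mu .
\end{align*}
Note that $\sum_i\alpha_ia_i=2na_1+\gamma\sum_j\pi_j\varphi_a(t_j)$. By \eqref{eq:pi} and Lemma \ref{lem:extra},
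\[
\Big(\sum_i\alpha_ia_i\Big)^2\le8n^2a_1^2+200T\gamma^2\,\mathsf B(a)\le c_2Tn^2\Big(\mathsf B(a)+\frac{\mathsf W(a)}m\Big)
\]
with $c_2=8c_1+50$. Since $\nu\gamma=q\eta n^2/4$, it follows that
\[
\langle h,S_1h\rangle\le\frac{4c_2T}{q\eta}\Big(\langle h,S_0h\rangle+\frac{\|h\|^2}m\Big).
\]
This is the first inequality, with $C_0=8c_2$.

For $\Xi_2$ we have $kh=\nu^{-1}\sum_i\alpha_iU_i$, where $U_i$ is the average of $h$ over the clusters of size $i$ that the row can produce. Given $x$, the variable $U_i$ has mean $a_i(x)$ and variance at most $iv_i(x)/p$. For $i\le p_0$ this is Lemma \ref{lem:U}, and for $i>p_0$ the variance is zero. By \eqref{eq:alpha},
\[
{\rm var}\Big(\sum_i\alpha_iU_i\,\Big|\,x\Big)\le\Big(\sum_i\alpha_i\sqrt{iv_i(x)/p}\Big)^2\le\frac{3n}p\sum_i\alpha_iv_i(x).
\]
Hence $\langle h,S_2h\rangle\le\langle h,S_1h\rangle+\frac6{qp}\|h\|^2$, which gives the second inequality.
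\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:B}]
We work in the first scheme. Let $\bt$ be the multiset of weights $t$ of the points of $\Xi_0$, let $\Sigma$ be their sum, and let $E=\{\Sigma\le2\eta n\}$. Given $\Xi_0$, the observations form a Poisson process whose inputs have intensity $2n\mu+\sum_{(\xi,t)\in\Xi_0}t\delta_\xi$. Given also their number, they are an i.i.d.\ sample with marginal $\mu_w$, where $w=\bt/(2n+\Sigma)$. On $E$ we have $|w|\le\eta$. Since the locations $\xi$ are i.i.d.\ given $\bt$, we obtain
\begin{equation}\label{eq:good}
\E\Big[\big\|\E[Z|\Xi_0]\big\|^2\,\Big|\,\bt\Big]\le b,\qquad\E\big[\|Z\|^2\,\big|\,\bt\big]\le V\qquad\text{on }E .
\end{equation}
The convention $Z=0$ for $|\bs|<n$ only multiplies the conditional mean by a probability.

Nothing is known about the algorithm outside $E$. We therefore discard the size patterns under which $E^c$ is plausible, and define
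\[
G=\{\bs:\ \text{all sizes are at most }p_0,\ \ \Pr(E^c|\bs)\le1/m\}.
\]
From $t_j\le T$ and $e^u-1\le2u$ on $[0,1]$ we get $\E e^{\Sigma/T}\le e^{2\gamma/T}$. By Assumption 1,
\[
\Pr(E^c)\le e^{-\eta n/T}\le\frac1{4m^2}.
\]
For $t\le T$ we also have $\sum_{i>p_0}P_t(i)\le t\sum_{i\ge p_0}P_t(i)\le te^{2T-p_0}$. The expected number of clusters larger than $p_0$ is thus at most
\[
\gamma e^{2T-p_0}\le\frac{e^2}{2n^2m}\le\frac1{4m}.
\]
Markov's inequality gives $\Pr(\bs\notin G)\le m\Pr(E^c)+1/(4m)\le1/(2m)$.

Given $\bs$ and $\bt$, the inputs of the clusters are i.i.d.\ from $\mu$ and their responses follow $P$. So $\Pi$ and $\bt$ are conditionally independent given $\bs$. By \eqref{eq:good},
\[
V\ge\E\big[\|B\|^2\one_E\big]=\E\big[\|B\|^2\,\Pr(E|\bs)\big]\ge\tfrac12\E\|B\|^2 .
\]
This proves the first bound. It also gives
\begin{equation}\label{eq:bad}
\E\Big[\big\|\E[B|\Xi_0]\big\|^2\one_{E^c}\Big]\le\E\big[\|B\|^2\,\Pr(E^c|\bs)\big]\le\frac{2V}m .
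\end{equation}
On $E$, write $B=Z-Z\one_{\{\bs\notin G\}}$. The law of $\bs$ given $\Xi_0$ depends only on $\bt$, so the Cauchy--Schwarz inequality yields
\[
\big\|\E[B|\Xi_0]\big\|^2\le2\big\|\E[Z|\Xi_0]\big\|^2+2\,\E\big[\|Z\|^2\,\big|\,\Xi_0\big]\,\Pr(\bs\notin G|\bt).
\]
By \eqref{eq:good}, the integral of the right side over $E$ is at most $2b+2V\Pr(\bs\notin G)\le2b+V/m$. Adding \eqref{eq:bad} completes the proof.
\end{proof}

\section{Minimax bounds for distributed regression}
\label{sec:minimax}

Given the inputs of all machines, the local models are independent. Convexity of the squared norm therefore gives
\begin{equation}\label{eq:SW}
\E\|\overline\A-f^*\|^2\le\E\big\|\E[\A|\bx]-f^*\big\|^2+\frac1m\E\big\|\A-\E[\A|\bx]\big\|^2 ,
\end{equation}
where the right side refers to one machine. This is the inequality behind the framework of \cite{SW}. Equality holds when the machines share their inputs. For a response weighted algorithm, the right side is the error of one machine whose noise variance is divided by $m$.

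\begin{proof}[Proof of Theorem \ref{thm:class}]
For the upper bounds, let $\B$ be an algorithm on $n'$ observations. If the local data contain at least $n'$ distinct inputs, let $\A$ apply $\B$ to the first occurrences of the first $n'$ of them. Otherwise let $\A=0$. Then $\A$ is response weighted if $\B$ is.

Condition on which component of the mixture $\mu_w$ produced each local input. After integrating over the $\xi_j$, the distinct inputs are i.i.d.\ from $\mu$, because $\mu$ has no atoms. Their number dominates a binomial variable with parameters $n$ and $3/4$, so it is less than $n'$ with probability at most $e^{-n/8}$. Now \eqref{eq:SW} gives the upper bounds in (i) and (iii).

For the lower bounds, let $y\sim N(f^*(x),\sigma^2/p)$, and let $\epsilon_1,\dots,\epsilon_p$ be independent standard normal variables with average $\bar\epsilon$. Given $x$, the variables $y+\sigma(\epsilon_j-\bar\epsilon)$ are independent with law $N(f^*(x),\sigma^2)$. So $\A^Q$ can be run on $qn$ observations with noise variance $\sigma^2/p$. Averaging over the $\epsilon_j$ preserves its conditional mean given the inputs and does not increase its error. The result is response weighted if $\A$ is. Theorem \ref{thm:main} now gives the lower bound in (iii) and the first inequality in (ii). The second inequality in (ii) holds because noise can always be added.

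For (i), use the same construction with $p_0$ in place of $p$, on $m$ machines with shared inputs. By Theorem \ref{thm:main} and \eqref{eq:SW}, the error is at most
\[
28\,\cE+\frac1m\Big(28+\frac{96m}{qp_0}\Big)\cE\le124\,\cE .
\]

In the distribution free case the upper bounds are \eqref{eq:SW} itself. The lower bounds follow because $Q$ does not depend on $\mu$, and for every $\mu$ the quantity $\cE$ is at most $4/3$ times the distribution free error.
\end{proof}

Theorem \ref{thm:kernel} follows from parts (ii) and (iii) of Theorem \ref{thm:class}, the inequality $\cD\le\cD^{\rm rw}$, and Lemma \ref{lem:ell} below.

\begin{proof}[Proof of Corollary \ref{cor:density}]
Fix $\delta>0$. By total boundedness there is a finite partition of $\X$, up to a null set, into cells of positive measure such that $\|f-\bar f\|\le\delta$ for all $f\in\F$. Here $\bar f$ is the average of $f$ on each cell. Apply Theorem \ref{thm:main} with the cell of $x$ as the input and the pair $(x,y)$ as the response. The perturbations then change the law of $x$ by a piecewise constant density that is at least $3/4$, so $\cE\le\varepsilon$. We obtain an estimator with error at most $124\varepsilon$ that uses $qn$ random cells and $p$ independent observations from each. Projecting it onto the ball of radius $\Delta$ bounds its loss by $4\Delta^2$ and does not increase its error.

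Given a replicated sample of size $(qn,p)$, replace the input of each $(x_i,y_{ij})$ by a fresh point $x_{ij}$, drawn from $\mu$ conditioned on the cell of $x_i$. The Kullback--Leibler divergence between these data and a true sample from random cells is at most
\[
\frac{qnp}{2\sigma^2}\,\E\big(f^*(x_1)-f^*(x_{11})\big)^2\le\frac{qnp\,\delta^2}{\sigma^2}.
\]
Use Pinsker's inequality and let $\delta\to0$. As in the preceding proof, this gives $\cR(qn,\sigma^2/p)\le124\varepsilon$.

The class $\F_r$ is totally bounded. Let $k=2qn$, and draw $f^*$ uniformly from the sphere of radius $\tau_k^r$ in the span of $\phi_1,\dots,\phi_k$. This sphere lies in $\F_r$. The functions in the span that vanish at $qn$ given inputs form a subspace of dimension at least $k/2$. Given noise free data, the component of $f^*$ in that subspace has a symmetric law. Hence $\cR(qn,0)\ge\tau_k^{2r}/2$.
\end{proof}

\subsection{Optimality of response weighted algorithms}

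In finite dimension the following fact is known \cite{PWX}. We give a proof that covers every $r>0$.

\begin{lemma}\label{lem:ell}
For $\F=\F_r$, $k\ge1$ and $s>0$, we have $\cR^{\rm rw}(k,s^2)\le\pi^2\,\cR(k,s^2)$.
\end{lemma}

\begin{proof}
First let $f^*=\sum_{j\le J}u_j\tau_j^r\phi_j$ with $u$ in the unit ball of $\RR^J$. Put $\Gamma={\rm diag}(\tau_j^{2r})$ and $X=(\tau_j^r\phi_j(x_i))_{i,j}$. For a matrix $W=W(\bx)$, and for $\Omega\ge0$ with $\tr\Omega\le1$, define
\[
\Phi(W,\Omega)=\E\tr\Big(\Gamma\big[(I-WX)\Omega(I-WX)^\top+s^2WW^\top\big]\Big).
\]
The estimator $\hat u=W\mathbf y$ has error $\Phi(W,uu^\top)$. The minimum of $\Phi(\cdot,\Omega)$ is attained at $W_\Omega=\Omega X^\top(X\Omega X^\top+s^2I)^{-1}$ and equals
\[
\Psi(\Omega)=\E\tr\Big(\Gamma\Omega^{1/2}\big(I+s^{-2}\Omega^{1/2}X^\top X\Omega^{1/2}\big)^{-1}\Omega^{1/2}\Big).
\]
The continuous function $\Psi$ has a maximizer $\Omega_0$. Let $\Omega_t=(1-t)\Omega_0+tuu^\top$. Since $\Phi$ is affine in $\Omega$,
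\[
\Psi(\Omega_0)\ge\Psi(\Omega_t)\ge(1-t)\Psi(\Omega_0)+t\,\Phi(W_{\Omega_t},uu^\top).
\]
Thus $\Phi(W_{\Omega_t},uu^\top)\le\Psi(\Omega_0)$ for $t>0$. By Fatou's lemma the same holds at $t=0$, for every $u$.

For a lower bound, write $\Omega_0=\sum_jv_jv_j^\top$ with orthogonal $v_j$. Let $u=\sum_j\theta_jv_j$, where the $\theta_j$ are independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Then $\|u\|\le1$, and this prior has Fisher information $\pi^2I$. Given $\bx$, let $\mathcal I$ be the Fisher information of the data about $\theta$. The van Trees inequality \cite{GL} bounds the error matrix of any estimator of $\theta$ below by $(\pi^2I+\mathcal I)^{-1}\ge\pi^{-2}(I+\mathcal I)^{-1}$. Applied to the posterior mean, this gives $\cR(k,s^2)\ge\Psi(\Omega_0)/\pi^2$.

Finally, $\|W_{\Omega_0}\|\le1/(2s)$. For general $f^*\in\F_r$, the coordinates beyond $J$ therefore add at most $\tau_{J+1}^r\big(1+\tau_1^r\sqrt k/(2s)\big)$ to the root mean squared error. Let $J\to\infty$.
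\end{proof}

\subsection{Leave one out analysis of a general linear smoother}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Let $x_1,\dots,x_n$ be the local inputs, $x_0$ a test point, and $\hat\rho$ the empirical measure of these $n+1$ points. Draw $I_1,\dots,I_N$ independently and uniformly from $\{0,\dots,n\}$. On the inputs $x_{I_1},\dots,x_{I_N}$ the algorithm has the form $\B=\sum_ky_kg_k$. With $\E_I$ denoting expectation over the indices, define
\[
H_{ij}=\E_I\sum_k\one_{\{I_k=j\}}g_k(x_i),\qquad
\A(D)(x_0)=\frac{\sum_{j=1}^nH_{0j}\,y_j}{1-H_{00}},
\]
with value $0$ if $H_{00}=1$. The algorithm $\A$ is response weighted. Permuting the points permutes the rows and columns of $H$.

Apply \eqref{eq:oracle} to the marginal $\hat\rho$ without noise. By Jensen's inequality,
\begin{equation}\label{eq:Hbias}
\frac1{n+1}\sum_i\Big(\sum_jH_{ij}f^*(x_j)-f^*(x_i)\Big)^2\le\int e\,d\hat\rho .
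\end{equation}
Next apply \eqref{eq:oracle} with noise of variance $s^2$ at the location $x_j$ and no noise elsewhere. Divide by $s^2$ and let $s\to\infty$. Indices with the same location play symmetric roles, so
\[
\E_I\sum_k\one_{\{I_k=j\}}\|g_k\|^2_{L^2_{\hat\rho}}\le\frac v{n+1}.
\]
Since $\E_I\sum_k\one_{\{I_k=j\}}=N/(n+1)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Hcol}
\sum_iH_{ij}^2=(n+1)\Big\|\E_I\sum_k\one_{\{I_k=j\}}g_k\Big\|^2_{L^2_{\hat\rho}}\le\frac{vN}{n+1}\le vm\le\frac14 .
\end{equation}
In particular $|H_{00}|\le1/2$.

Now let $x_0,\dots,x_n$ be i.i.d.\ from $\rho_\X$. The noise free error of $\A$ at $x_0$ equals
\[
\frac{\sum_{j=0}^nH_{0j}f^*(x_j)-f^*(x_0)}{1-H_{00}} .
\]
By exchangeability and \eqref{eq:Hbias}, its mean square is at most $4\int e\,d\rho_\X$. By exchangeability and \eqref{eq:Hcol}, the variance due to the noise is at most
\[
4\,\E\sum_jH_{0j}^2\,{\rm var}(y|x_j)=\frac4{n+1}\,\E\sum_j{\rm var}(y|x_j)\sum_iH_{ij}^2\le4vm\sigma^2 .
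\]
Inserting these two bounds into \eqref{eq:SW} proves the theorem.
\end{proof}

\section{Conclusions and discussions}
\label{sec:conclusion}

We have shown that the reduction of distributed regression to noise free learning, introduced in \cite{SW} as a sufficient condition for response weighted algorithms, is necessary for all algorithms. When the marginal distribution is not known exactly, an average of local models can profit from all $N$ responses but from only $O(n\log m)$ inputs. For source classes this reduces the design of an optimal distributed algorithm to a problem on one machine with small noise.

The two sides of our minimax bounds differ by logarithmic factors in their arguments. Proposition \ref{prop:log} shows that the factor $\log m$ in the sample size cannot be removed in general, but we do not determine for which classes it is actually gained. For classes on which linear smoothers are suboptimal, Theorem \ref{thm:class} identifies the error of averaging with $\cS$, and we do not claim that $\cS$ is comparable with $\cR(n,\sigma^2/m)$. A geometric description of $\cS$ for such classes would be valuable.

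The densities in Corollary \ref{cor:density} are bounded below but have no common upper bound. Some uncertainty about the marginal is indispensable, as the projection estimator shows. Whether a converse holds for every function class when the density lies between two fixed constants, perhaps with a factor larger than $\log m$, is not settled by our argument.

\end{document}
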